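# The Memory Requirement of Continuous-Time Distributed Dynamic Programming for Networked Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory an agent needs to perform dynamic programming (DP) over an unknown network with linear time-invariant dynamics. For policy evaluation with a common transition kernel, Lee, Lim, and Kim showed that two vectors per agent suffice on every connected graph. We prove that for the Bellman optimality equation the answer is $(\log N)^{1/2+o(1)}$ vectors, where $N$ is the number of agents. We first construct a distributed DP of this order that converges globally and exponentially on every connected weighted graph with at most $N$ agents. Next, we show that no linear algorithm of substantially smaller order can do so. When the transition kernels are private, policy evaluation meets the same obstruction, and its minimal order is $\Theta(\sqrt{\log N})$.

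## I. Introduction

In a networked multi-agent Markov decision process (MAMDP), each agent holds part of the problem data and communicates only with its neighbors. The agents seek the value function of the averaged problem.

Lee, Lim, and Kim [1] solved the policy evaluation problem with continuous-time linear dynamics based on the method of Wang and Elia [2]. Their two algorithms store two and three vectors per agent. Both are exact and time-invariant, and neither has to be tuned to the network. The authors proposed the computation of optimal policies as a future direction. Their proofs rely on dissipativity in the Euclidean norm, whereas the Bellman optimality operator contracts in the maximum norm.

In this paper, we ask whether any algorithm with these properties can compute optimal policies, and how much memory it needs. We consider all algorithms in which identical linear time-invariant systems are coupled through the graph Laplacian and placed in feedback with the local Bellman operators. The *order* of an algorithm is the number of value tables that each agent stores.

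Our main contribution is the following description of the minimal order, for each fixed discount factor.

| | Common kernel | Private kernels |
|---|---|---|
| Policy evaluation | at most $2$, by the dynamics of [1] | $\Theta(\sqrt{\log N})$ |
| Optimal control, lower bound | $\Omega(\sqrt{\log N/\log\log N})$ | $\Omega(\sqrt{\log N})$ |
| Optimal control, upper bound | $O(\sqrt{\log N\log\log N})$ | $O(\sqrt{\log N\log\log N})$ |

In particular, no algorithm of fixed order extends the guarantee of [1] to optimal control, while a slowly growing order does. The algorithm for control works for contractions in an arbitrary norm.

The dynamics of [1] were turned into temporal difference learning in [3]. Existing distributed Q-learning methods use diminishing gains [4], accept a constant-step bias [5], or alternate estimation and consensus phases [6]. The distributed Banach–Picard iteration [7] is exact, but its guarantee is local and requires a small step. Network-independent tuning is available in convex optimization [8].

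The closest earlier work on memory is [9]. It studies the discrete-time analogue of our class for optimization, where two states are necessary and sufficient. Loss of stability in large networks is known for high-order consensus [10]. To our knowledge, no lower bound on the order that grows with $N$ was known for distributed DP.

Several of our tools are borrowed. The consensus filter is that of [11], and the stability proof adapts the classical Hölder estimate for singular integrals. The counterexamples use sign matching from $\ell_1$ robust control [12] and the idea that a nonlinearity can recycle linear transient growth [13]. The lower bound also uses the rank of Loewner kernels [14] and approximately multiplicative functionals [15].

## II. Preliminaries

### A. Notation and terminology

For vectors, $\|\cdot\|$ is the maximum norm, and for matrices it is the maximum absolute row sum. The imaginary unit is $\mathrm i$, and $t_+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$, and $J$ is the matrix that replaces each entry of a vector by the average of its entries. The letter $C$ denotes an absolute constant that may change between occurrences.

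### B. Graph theory

A *network* is a connected undirected graph with at least two nodes and arbitrary positive edge weights. Its Laplacian is $L$, and $\lambda_2$ is the smallest positive eigenvalue of $L$. For $t\ge0$, the matrix $e^{-tL}$ is stochastic.

A theorem of Liskevich and Perelmuter [16] (see also [17, Theorem 1]) states that $e^{-zL}$ is a contraction on complex $\ell_p$ whenever $1<p<\infty$ and $|\arg z|\le\arccos|1-2/p|$. Take $1/p=(1-\cos\arg z)/2$ and compare $\ell_p$ with $\ell_\infty$. On networks with at most $N$ nodes, this gives
$$
\|e^{-zL}\|\le \exp\big(\tfrac14(\arg z)^2\log N\big),\qquad |\arg z|\le\pi/2. \tag{1}
$$

### C. Markov decision process

A Markov decision process has finite state and action spaces $\mathcal S$ and $\mathcal A$, a kernel $P$, an expected reward $r$, and a discount factor $\gamma\in(0,1)$. Its Bellman operator is
$$
T(Q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s,a,s')\max_{a'}Q(s',a').
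$$
This operator is a $\gamma$-contraction in the maximum norm, and its fixed point is the optimal Q-function. Evaluation of a fixed policy is the case $|\mathcal A|=1$.

## III. Multi-agent MDP

Agent $i$ has a reward $r_i$, a kernel $P_i$, and the corresponding Bellman operator $T_i$. The average of the $T_i$ is the Bellman operator of the averaged reward and kernel. Let $Q^*$ be its fixed point.

The kernel is *common* if all $P_i$ coincide, as in [1]. Otherwise the kernels are *private*. Private kernels arise in heterogeneous environments [18], [19], and whenever each agent estimates a model from its own data.

**Problem 1 (Distributed optimal control).** Every agent must find $Q^*$ by evaluating its own operator $T_i$ and communicating over the network.

**Problem 2 (Distributed policy evaluation).** Solve Problem 1 when $|\mathcal A|=1$.

## IV. Continuous-time distributed dynamic programming

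### A. Linear distributed dynamic programming

In a *linear distributed DP of order $n$*, each agent stores $n$ vectors in $\mathbb R^{\mathcal S\times\mathcal A}$. Stacked over the agents, they obey
$$
\begin{aligned}
\frac{d}{dt}\xi^k&=\sum_{l=1}^nA_{kl}(L)\xi^l+B_k(L)u,\qquad k=1,\dots,n,\\
y&=\sum_{l=1}^n C_l(L)\xi^l,\qquad q=\sum_{l=1}^n E_l(L)\xi^l,\qquad u_i=T_i(y_i).
\end{aligned}\tag{2}
$$
Here $q_i$ is the estimate of agent $i$, and matrices act on the agent index. The real polynomials $A_{kl},B_k,C_l,E_l$ may have any degree, so multi-hop communication is allowed. They may depend on $N$ and $\gamma$, but not on the network or the MAMDP.

A state is *reachable* if the linear part of (2) can be driven to it from zero by some input $u$. We say that (2) *solves* a problem for $N$ agents if $y$ is bounded and every $q_i$ tends to $Q^*$, for every instance, every network with at most $N$ agents, and every reachable initial state. This is weaker than convergence from all initial states, and it permits the usual zero-sum initializations.

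In the tabular case without state weighting, version 1 of [1] reads
$$
\dot y=u-y-Ly-Lw,\qquad \dot w=Ly,\qquad q=y. \tag{3}
$$
It has order two. Version 2 of [1] has order three and $q\ne y$.

The dynamics (3) solve Problem 2 with a common kernel for every $N$. Indeed, their eigenvalues satisfy $z^2+(1+\lambda-\gamma\mu)z+\lambda^2=0$, where $\lambda$ is an eigenvalue of $L$ and $|\mu|\le1$. Dividing by $z$ and taking real parts excludes nonzero roots with $\operatorname{Re}z\ge0$. The zero roots correspond to the average of $w$, which is constant.

### B. Distributed dynamic programming with a bank of filters

The centralized flow is $\dot Q=\overline T(Q)-Q$, where $\overline T$ is the average of the $T_i$. We estimate this average with several consensus filters that run at different speeds.

**Algorithm 1.** Fix gains $\theta_k>0$ and weights $c_k\ge0$ with $\sum_{k=1}^Kc_k=1$.

1. Initialize $y_i$ arbitrarily and $v_i^k$ so that $\sum_iv_i^k=0$ for each $k$, for example $v_i^k=0$.
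2. For $t\ge0$, agent $i$ computes $u_i=T_i(y_i)$ and updates
$$
\dot y_i=-y_i+\sum_{k=1}^Kc_k(u_i-v_i^k),\qquad
\dot v_i^k=\theta_k\sum_jL_{ij}(u_j-v_j^k). \tag{4}
$$

Algorithm 1 has order $K+1$ and output $q=y$, and it uses only one-hop communication. Every reachable state satisfies the condition in step 1.

For optimal control, set
$$
\eta=\frac{1-\gamma}{60},\quad b=3\log\frac{\log(eN)}{\eta},\quad \ell=\log N+4b,\quad h=\pi\sqrt{\frac2{b\ell}},\quad m=\Big\lceil\frac{11}{\eta h}\Big\rceil,
$$
and choose
$$
K=2m-1,\qquad \theta_k=e^{(k-1)h},\qquad c_k=\frac{m-|k-m|}{m^2}. \tag{5}
$$

**Proposition 1 (Global exponential convergence).** *Let the $T_i$ be $\gamma$-contractions with respect to one norm on a finite-dimensional space, and let $Q^*$ be the fixed point of their average. On every network with at most $N$ agents, Algorithm 1 with (5) satisfies $y_i(t)-Q^*=O(e^{-\sigma t})$, where*
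$$
\sigma=\min\Big\{\frac{1-\gamma}{2},\ \frac{\lambda_2}{2\log_2(90\sqrt N/(1-\gamma))}\Big\}.
$$
*In particular, it solves Problem 1 with common or private kernels. For fixed $\gamma$, its order $2m$ is $O(\sqrt{\log N\log\log N})$.*

The proof is given in Appendix A. Up to a logarithmic factor, $\sigma$ is the smaller of the rates of centralized DP and of plain consensus. The gains lie in $[1,e^{22/\eta}]$. This interval does not depend on $N$, but it is very wide, and we have not tried to make the constants practical.

For policy evaluation, a different spacing of the gains removes the factor $\log\log N$.

**Proposition 2 (Policy evaluation).** *For every $\gamma$ and $N\ge2$, there are gains and weights for which Algorithm 1 solves Problem 2 with private kernels and has order at most $C_\gamma\sqrt{\log N}$.*

The proof is given in Appendix B.

### C. Lower bounds on the order

Next, we show that no algorithm of the form (2) can be much smaller.

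**Proposition 3 (Necessary order).** *There is an absolute constant $c>0$ such that the following holds for all $\gamma\in(0,1)$ and $N\ge3$.*

*(a) If (2) solves Problem 1 with a common kernel for $N$ agents, then*
$$n\ge c\gamma\sqrt{\log N/\log\log N}.$$

*(b) If (2) solves Problem 2 with private kernels for $N$ agents, then*
$$n\ge c\gamma\sqrt{\log N}.$$

The proof is given in Appendix C. Since Problem 2 is a special case of Problem 1, Propositions 1–3 give all the new entries of the table in Section I.

The exponent $1/2$ has an informal explanation. On a product of $D\asymp\log N$ small graphs, the distance traveled by a random walk reveals the elapsed time to relative precision $D^{-1/2}$. An MDP can use this information to align the phases of a consensus filter and amplify its output. The bank prevents this by mixing speeds that are too close to be told apart.

**Example 1.** For (3), the transfer function from $u$ to $y$ at a Laplacian eigenvalue $\lambda$ is $z/(z^2+(1+\lambda)z+\lambda^2)$. With $z=\varepsilon/w$ and $\lambda=\sqrt\varepsilon$, it tends to $R(w)=1/(1+w)$ as $\varepsilon\to0$. This function falls from $1$ to $0$ using one pole. Appendix C shows that in a convergent algorithm for control, each pole can account for a fall of only $O(\gamma^{-1}\sqrt{\log\log N/\log N})$.

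## V. Conclusion

Linear distributed DP on unknown networks of $N$ agents requires $(\log N)^{1/2+o(1)}$ value tables per agent to find optimal policies, and this many suffice. For policy evaluation with private kernels, the bounds match up to a factor depending only on $\gamma$. For control, a gap of at most order $\log\log N$ remains.

The lower bounds concern the class (2). They do not cover time-varying or adaptive gains, tuning to a known lower bound on $\lambda_2$, or algorithms that access rewards and kernels separately from $T_i(y_i)$. The sharp dependence on $\gamma$ and a model-free counterpart of Algorithm 1 are left for future work.

## Appendix

### A. Proof of Proposition 1

Let $W(t)=\sum_kc_ke^{-\theta_ktL}$, which is a stochastic matrix. In this proof, the norm of a stacked vector is the largest of the norms of its blocks. A real matrix acting on the agent index then has operator norm at most its maximum absolute row sum.

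**Step 1: $W$ varies slowly.** We claim that
$$
\|tW'(t)\|,\ \|t^2W''(t)\|\le4\eta e^{-\sigma t},\qquad t>0. \tag{6}
$$
Put $E(\tau)=\exp(-e^\tau L)$ and $(Uf)(\tau)=m^{-1}\sum_{k=0}^{m-1}f(\tau+kh)$. Then $F(\tau):=W(e^\tau)=(U^2E)(\tau)$. By (1),
$$\|E(\tau)\|\le e^{\ell(\operatorname{Im}\tau)^2/4}\qquad\text{for }|\operatorname{Im}\tau|\le\pi/2.$$

Let $\phi=bh/\pi=\sqrt{2b/\ell}$, which is less than $\pi/4$. Consider the rectangle with sides $\operatorname{Re}\zeta=-h/2$, $\operatorname{Re}\zeta=(m-\frac12)h$, and $\operatorname{Im}\zeta=\pm\phi$. For entire $f$, the residue theorem on this rectangle gives
$$
(Uf)'(\tau)=\oint f(\tau+\zeta)\,d\mu(\zeta),\qquad d\mu(\zeta)=\frac{(\pi/h)^2\,d\zeta}{2\pi\mathrm i\,m\sin^2(\pi\zeta/h)}.
$$
On the rectangle, $\ell(\operatorname{Im}\zeta)^2/2\le\pi|\operatorname{Im}\zeta|/h$. The modulus of the sine equals $\cosh(\pi\operatorname{Im}\zeta/h)$ on the vertical sides and is at least $\sinh b$ on the horizontal sides. Since $\int_{\mathbb R}e^{|x|}\cosh^{-2}x\,dx=\pi+2$,
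$$
\oint e^{\ell(\operatorname{Im}\zeta)^2/2}\,|d\mu|\le\frac{\pi+2}{mh}+\frac{\pi e^b}{h\sinh^2b}\le\frac\eta2+2\ell e^{-b}\le\eta .
$$
The last step uses $\ell\le13e^{b/3}$, $e^{-b/3}\le\eta$, and $\eta\le1/60$.

Apply the contour formula once and then twice, using $(x+x')^2/4\le(x^2+x'^2)/2$. This gives $\|F'\|\le\eta$ and $\|F''\|\le\eta^2$ on the real line. Because $tW'=F'$ and $t^2W''=F''-F'$, both quantities in (6) are at most $2\eta$.

Since $\theta_k\ge1$, diagonalizing $L$ also bounds both by $3\sqrt N e^{-\lambda_2t/2}$. Take the geometric mean of the two bounds, with weight $1/\log_2(3\sqrt N/(2\eta))$ on the second. This proves (6).

**Step 2: a gain bound.** For bounded Lipschitz $f$ on $(-\infty,T]$, define
$$
[f]_T=\sup_{t'<t\le T}\frac{e^{\sigma t'}\|f(t)-f(t')\|}{\sqrt{t-t'}},\qquad
(\mathcal Kf)(t)=f(t)+\int_0^\infty W'(r)f(t-r)\,dr .
$$
We claim that
$$
[\mathcal Kf]_T\le(1+28\eta)[f]_T. \tag{7}
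$$
Normalize $[f]_T=1$. Write $\tau=t-t'$ and $\delta_t(r)=f(t-r)-f(t)$. Splitting the integral at $r=\tau$ gives
$$
\begin{aligned}
\mathcal Kf(t)-\mathcal Kf(t')={}&W(\tau)\big(f(t)-f(t')\big)+\int_0^\tau W'(r)\big(\delta_t(r)-\delta_{t'}(r)\big)dr\\
&+\int_0^\tau W'(r+\tau)\delta_{t'}(r)\,dr+\int_\tau^\infty\big(W'(r+\tau)-W'(r)\big)\delta_{t'}(r)\,dr .
\end{aligned}
$$
The first term has norm at most $e^{-\sigma t'}\sqrt\tau$. Both $\delta_t(r)$ and $\delta_{t'}(r)$ have norm at most $e^{-\sigma t'}e^{\sigma r}\sqrt r$. By (6), the three integrals are bounded by $4\eta e^{-\sigma t'}\sqrt\tau$ times $4$, $2/3$, and $2$, respectively. This proves (7).

**Step 3: closing the loop.** The vector field (4) is globally Lipschitz, so solutions exist for all $t\ge0$. Extend every signal to $t<0$ by its initial value, and let $z=\sum_kc_k(u-v^k)$. Variation of constants and $Jv^k(0)=0$ give
$$
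z(t)=\mathcal Ku(t)+\sum_kc_k\big(e^{-\theta_kt_+L}-J\big)\big(u(0)-v^k(0)\big),
$$
$$
y(t)=\int_0^\infty e^{-r}z(t-r)\,dr+e^{-t_+}\big(y(0)-z(0)\big).
$$
The last term in each formula is constant for $t<0$ and has derivative $O(e^{-\sigma t})$ for $t>0$. Its seminorm is therefore bounded uniformly in $T$.

A delay by $r$ multiplies the seminorm by at most $e^{\sigma r}$. Also, $[u]_T\le\gamma[y]_T$, because the contractions $T_i$ do not depend on time. Hence
$$
[y]_T\le\frac{\gamma(1+28\eta)}{1-\sigma}\,[y]_T+C_0,
$$
with $C_0$ independent of $T$. The factor is less than one, since $28\eta<(1-\gamma)/2$ and $\sigma\le(1-\gamma)/2$. As each $[y]_T$ is finite, $\sup_T[y]_T<\infty$.

Summing increments over unit intervals shows that $y(t)=y_\infty+O(e^{-\sigma t})$ for some $y_\infty$. Then $u$ converges to some $u_\infty$, and (4) gives $v^k\to(I-J)u_\infty$ and $y_\infty=Ju_\infty$. Thus all agents have the same limit, and this limit is a fixed point of the average of the $T_i$. It equals $Q^*$. ∎

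### B. Proof of Proposition 2

Fix a smooth probability density $\varrho$ supported in $[-1,1]$. For $H\ge1$ and $\kappa>0$, let $b(\kappa)=H^{-1}\varrho(H^{-1}\log\kappa)$, and extend $b$ by zero. Then $\int b(\kappa)\,d\kappa/\kappa=1$. For small $h>0$, choose
$$
\theta_k=\frac1{kh},\qquad c_k=\frac{b(kh)}{kZ},\qquad Z=\sum_{k\ge1}\frac{b(kh)}k .
$$
At most $e^H/h$ weights are nonzero, and $Z\to1$ as $h\to0$.

The bank has transfer function $\mathcal M(z)=\sum_kc_kz(z+\theta_kL)^{-1}$, with $\mathcal M(0)=J$. We will choose $H$ and $h$ so that
$$
\sup_{\operatorname{Re}z\ge0}\|\mathcal M(z)\|<1/\gamma. \tag{8}
$$
By the maximum principle and conjugation, it suffices to consider $z=\mathrm i\omega$ with $\omega>0$.

Let $\hat b(\tau)=\int b(\kappa)e^{-\mathrm i\kappa\tau}d\kappa$ and $\tau_l=2\pi l/h$. For $\varepsilon>0$, let $E(\tau)=e^{-\tau(\varepsilon+L/\omega)}$. Writing each resolvent as a Laplace integral and applying Poisson summation gives
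$$
Z\mathcal M(\mathrm i\omega)=\lim_{\varepsilon\downarrow0}\ \mathrm i\sum_{l\in\mathbb Z}\int_0^\infty\hat b(\tau-\tau_l)E(\tau)\,d\tau .
$$

*The term $l=0$.* We have $\mathrm i\tau\hat b(\tau)=\int b'(\kappa)e^{-\mathrm i\kappa\tau}d\kappa$. Split this integral at $\kappa=1/\tau$ and integrate the second part by parts. Then
$$
|\hat b(\tau)|\le\frac{b(1/\tau)}\tau+\int_0^{1/\tau}\kappa|b'|\,d\kappa+\frac1{\tau^2}\Big(|b'(1/\tau)|+\int_{1/\tau}^\infty|b''|\,d\kappa\Big).
$$
The term is therefore bounded by $\int_0^\infty|\hat b|\le1+2\int|b'|+\int\kappa|b''|=1+O(1/H)$.

*The terms $l<0$.* Each is $O_H(\tau_l^{-2})$, because $\hat b$ is a Schwartz function.

*The terms $l>0$.* Let $\ell=\log(eN)$. By (1) and Cauchy's estimate, $\|E^{(j)}(\tau)\|\le C\ell^{j/2}\tau^{-j}$ for $j=1,2$. It follows that
$$
\|E(\tau_l+x)-E(\tau_l)-xE'(\tau_l)\|\le C\ell x^2/\tau_l^2,\qquad x\ge-\tau_l .
$$
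For $|x|\le\tau_l/2$ this is Taylor's theorem, and otherwise it is the triangle inequality. Since $b$ vanishes near zero, $\int_{\mathbb R}\hat b(x)\,dx=\int_{\mathbb R}x\hat b(x)\,dx=0$. The affine part of $E$ thus contributes only through the missing tail $x<-\tau_l$. Hence the term is $O_H(\ell\tau_l^{-2})$.

Altogether, $Z\|\mathcal M(\mathrm i\omega)\|\le1+O(1/H)+O_H(\ell h^2)$. Choose $H$ large in terms of $\gamma$, and then $h=c_\gamma\ell^{-1/2}$ with $c_\gamma$ small. This gives (8) and the stated order.

When $|\mathcal A|=1$, system (4) is affine. On the invariant subspace where every $Jv^k=0$, it has an equilibrium with $y_i=Q^*$. Consider an eigenvector of its linear part on this subspace, with eigenvalue $z$ and $\operatorname{Re}z\ge0$. It satisfies $(z+1)y=\mathcal M(z)u$ and $u_i=\gamma P_iy_i$. By (8), $y=0$, and then every $v^k=0$. This is a contradiction, so the equilibrium is exponentially stable. ∎

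### C. Proof of Proposition 3

Assume the hypothesis of (a) or (b), and put $M=2/\gamma$. At a Laplacian eigenvalue $\lambda$, the transfer function from $u$ to $y$ is
$$
g(z,\lambda)=C(\lambda)(zI-A(\lambda))^{-1}B(\lambda)=\frac{p(z,\lambda)}{\chi(z,\lambda)},\qquad \chi=\det(zI-A(\lambda)).
$$
Here $p$ and $\chi$ are real polynomials, and $\chi$ is monic of degree $n$ in $z$. We use two elementary devices throughout.

*Modes.* Let $\hat u$ lie in an $L$-invariant subspace on which $\chi(z,L)$ is invertible. The input $\operatorname{Re}(\hat ue^{zt})$ admits the state trajectory $\operatorname{Re}\big((zI-A(L))^{-1}B(L)\hat ue^{zt}\big)$, with output $y=\operatorname{Re}\big(g(z,L)\hat ue^{zt}\big)$. Its initial state is reachable, because the resolvent on that subspace is a polynomial in $A(L)$.

*Phases.* Let $\omega=e^{2\pi\mathrm i/3}$. For complex $c$ with $|c|\le1/2$, let $\Theta(c)$ take the value $l\in\mathbb Z_3$ with probability $(1+2\operatorname{Re}(c\omega^{-l}))/3$. Then $\mathbb E\,\omega^{\Theta(c)}=c$. Thus the transition $\vartheta\mapsto\vartheta+\Theta(c)$ multiplies the function $\omega^\vartheta$ by $c$.

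#### 1) Reduction to a function of one variable

**Lemma 1.** *We have $|p(z,\lambda)|\le M|\chi(z,\lambda)|$ for $\operatorname{Re}z>0$ and $\lambda\ge0$. As $z\to0$, we have $g(z,0)\to1$, and $g(z,\lambda)\to0$ for each $\lambda>0$.*

*Proof.* Use a network of two agents, whose nonzero eigenvalue can be any positive number. Suppose that $|g(z,\lambda)|>M$ at one of its eigenvalues, with eigenvector $v$. Take $\mathcal S=\mathbb Z_3$, one action, zero rewards, and the common transition $\vartheta\mapsto\vartheta+\Theta(1/(\gamma g))$. The mode $\hat u_i(\vartheta)=v_i\omega^\vartheta$ is then an unbounded solution of (2). This proves the inequality, and it shows that each $g(\cdot,\lambda)$ is stable. Write $G_0=\lim_{z\to0}g(z,L)$.

Now start from $\xi=0$ with states $0,1,2$. State $0$ is absorbing, state $1$ moves to $0$ with reward $r_i$, and all other rewards vanish. The input at state $1$ is the constant vector $r$, and the corresponding entry of $q$ must tend to $Jr$. Hence the transfer function from $u$ to $q$ is stable and equals $J$ at zero.

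Let $\bar r$ be the average of $r$. In case (a), give state $1$ a second action that moves to $0$ with reward zero, and let state $2$ move to $1$. Correctness at state $2$ says that the average of $(G_0r)_+$ is $\bar r_+$. In case (b), let state $2$ move to $1$ for the first agent and to $0$ for the second. Correctness then says that $(G_0r)_1=\bar r$. In both cases, the choices $r=(1,1)$ and $r=(1,-1)$ give the two limits. ∎

**Lemma 2.** *There are $\alpha\in(0,1]$ and a real rational function $R$ of degree $d\ge1$, bounded on the closed right half-plane, such that*
$$
|R(0)-R(\infty)|\ge d/n. \tag{9}
$$
*Moreover, fix $\mu>0$. For all but finitely many $w$ with $\operatorname{Re}w>0$, we have $\chi(\varepsilon/w,(\varepsilon\mu)^\alpha)\ne0$ for small $\varepsilon>0$, and*
$$g(\varepsilon/w,(\varepsilon\mu)^\alpha)\to R(w\mu)\qquad\text{as }\varepsilon\downarrow0.$$

*Proof.* Write $\chi=\sum\chi_{kl}z^k\lambda^l$, and similarly for $p$. For $\alpha>0$, let $v=\min\{k+\alpha l:\chi_{kl}\ne0\}$. Substitute $z=\varepsilon/w$ and $\lambda=\varepsilon^\alpha$ in Lemma 1 and let $\varepsilon\downarrow0$. We find that $p$ has no term with $k+\alpha l<v$, and that
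$$
R_\alpha(w)=\frac{\sum_{k+\alpha l=v}p_{kl}w^{-k}}{\sum_{k+\alpha l=v}\chi_{kl}w^{-k}}
$$
is bounded by $M$ on the right half-plane. The asserted limit holds for $R_\alpha$ whenever $w\mu$ is not a zero of this denominator.

Let $k_-$ and $k_+$ be the smallest and largest values of $k$ in the denominator. Boundedness at $0$ and $\infty$ confines the values of $k$ in the numerator to $[k_-,k_+]$. So $\deg R_\alpha\le k_+-k_-$. Also, $R_\alpha(0)$ and $R_\alpha(\infty)$ are the ratios $p_{kl}/\chi_{kl}$ at $k_+$ and $k_-$, respectively.

As $\alpha$ decreases from $\infty$ to $0$, the minimizing exponents run along the Newton polygon of $\chi$. Its first vertex is $(k_0,0)$ with $k_0\le n$. The ratio there is $1$, because $g(z,0)\to1$. Its last vertex has the smallest power $k_1$ of $z$ in $\chi$. The ratio there is $0$, because $g(z,\lambda)\to0$ for all $\lambda>0$ forces the coefficient of $z^{k_1}$ in $p$ to vanish identically.

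Summing over the edges gives $\sum(R_\alpha(0)-R_\alpha(\infty))=1$ and $\sum\deg R_\alpha\le n$. Hence some nonconstant $R_\alpha$ satisfies (9).

On an edge, $\alpha$ is rational. If $\alpha>1$, its numerator $\beta$ in lowest terms is at least $2$. All values of $k$ on the line $k+\alpha l=v$ are congruent modulo $\beta$, so $R_\alpha$ is a rational function of $w^\beta$. The right half-plane has dense image under $w\mapsto w^\beta$, so boundedness makes $R_\alpha$ constant. Therefore $\alpha\le1$. ∎

#### 2) The test network

Let $D$ be the largest integer with $2\cdot3^D\le N$. Since $n\ge1$, we may assume that $D$ exceeds a large absolute constant.

The agents are the pairs $(j,\sigma)\in\mathbb Z_3^D\times\{\pm1\}$. Join two agents by an edge of weight $1/2$ if they differ in exactly one of these $D+1$ coordinates, and let $L_0$ be the Laplacian. We use $L=(\varepsilon L_0)^\alpha$. This is again the Laplacian of a network, since for $\alpha<1$ it is a positive multiple of $\int_0^\infty(I-e^{-tL_0})t^{-1-\alpha}dt$.

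On vectors of the form $\sigma f(j)$, the matrix $L_0$ acts as $\Lambda=I+\Delta$, where $\Delta$ is the corresponding Laplacian on $\mathbb Z_3^D$.

Let $|x|$ be the number of nonzero coordinates of $x\in\mathbb Z_3^D$. A function is *radial* if it depends only on $|x|$. Let $S_r$ be the operator that averages over spheres of radius $r$. Then
$$
\Delta S_r=(D-r)(S_r-S_{r+1})+\tfrac r2(S_r-S_{r-1}). \tag{10}
$$
Hence $S_r=p_r(\Delta)$ for a real polynomial $p_r$ of degree $r$. The functions of $\Delta$ form the algebra $\mathfrak A$ spanned by $S_0,\dots,S_D$, and $\|\sum_rF_rS_r\|=\sum_r|F_r|$.

**Lemma 3.** *Let $\operatorname{Re}z>0$, suppose that $\chi(z,(\varepsilon\Lambda)^\alpha)$ is invertible, and put $G=g(z,(\varepsilon\Lambda)^\alpha)$. In case (a), $\|(G/M)^k\|\le14D^2$ for all $k\ge1$. In case (b), $\|G\|\le M$.*

*Proof.* All rewards below are zero.

*Case (b).* Suppose that $\|G\|>M$. Choose a radial $f$ with $\|f\|\le1$ and $(Gf)(0)=\|G\|$. Take the states $(x,\vartheta)\in\mathbb Z_3^D\times\mathbb Z_3$, and give agent $(j,\sigma)$ the transition
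$$
(x,\vartheta)\mapsto\Big(j,\ \vartheta+\Theta\big(f(x-j)/(\gamma\|G\|)\big)\Big).
$$
The mode with input amplitude $\sigma\omega^\vartheta f(x-j)$ has output amplitude $\sigma\omega^\vartheta(Gf)(x-j)$. It satisfies $u_i=T_i(y_i)$ and is unbounded, a contradiction.

*Case (a).* Put $F=(G/M)^k$ and suppose that $\|F\|>14D^2$. We first find an input whose response has a strict peak.

Consider a character of $\mathbb Z_3^D$ with nonempty support $I_0$. The eigenvalue of $S_r$ on it is $\mathbb E(-1/2)^{|I_0\cap I_r|}$, where $I_r$ is a uniformly random set of $r$ coordinates. For $r\ge1$, this has modulus at most $1-1/(2D)$. By Lemma 1, all eigenvalues of $F$ have modulus at most $1$.

Let $V=\sum_{r\ge1}V_rS_r$ with $\|V\|\le1$. Separating the constant character gives
$$\|V^{2D^2}F\|\le1+3^{D/2}e^{-D}\le2.$$
Therefore $\|F\|\le2D^2\|(I-V)F\|+2$, and so $\|(I-V)F\|>6$ for every such $V$.

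Apply the minimax theorem to $\operatorname{Re}\big((I-V)Ff\big)(0)$, over these $V$ and over radial $f$ with $\|f\|\le1$. It yields one such $f$ for which $Y=Ff$ satisfies
$$
|Y(0)|\ge|Y(x)|+6\qquad\text{for all }x\ne0. \tag{11}
$$

We now build a common kernel whose greedy action locates this peak. Choose a finite set $\mathcal U$ of unit complex numbers such that $\max_{\upsilon\in\mathcal U}\operatorname{Re}(\upsilon c)\ge|c|-1$ whenever $|c|=|Y(0)|$. The actions are $(j',\upsilon)\in\mathbb Z_3^D\times\mathcal U$. The states are $(l,x,\vartheta)$, where $0\le l<k$ is a layer index. The transitions are as follows.

- From a layer $l\ge1$, every action leads to $(l-1,\,x,\,\vartheta+\Theta(1/2))$.
- From layer $0$, action $(j',\upsilon)$ leads to $\big(k-1,\,j',\,\vartheta+\Theta(f(x-j')/Y(0))\big)$ or to $\big(k-1,\,j',\,\Theta(\upsilon/2)\big)$, each with probability $1/2$.

First run the linear part of (2) on state-indexed vectors, with the feedback $u_i=\max_a\gamma P_ay_i$, where $P_a=P(\cdot,a,\cdot)$. Consider the mode
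$$
\hat u_{(j,\sigma)}(l,x,\vartheta)=\sigma\omega^\vartheta\big((G/M)^lf\big)(x-j).
$$
It satisfies the feedback relation in all layers $l\ge1$. In layer $0$, action $(j',\upsilon)$ has value
$$
\operatorname{Re}\Big[\sigma e^{zt}\,Y(j'-j)\Big(\frac{\omega^\vartheta f(x-j')}{Y(0)}+\frac\upsilon2\Big)\Big].
$$
Divide by $|e^{zt}|$. The best action with $j'=j$ gives at least $|Y(0)|/2-3/2$. By (11), every action with $j'\ne j$ gives at most $|Y(0)|/2-2$. So the maximum equals the required input plus
$$\beta_\sigma(t)=\tfrac12\max_{\upsilon\in\mathcal U}\operatorname{Re}\big(\sigma e^{zt}Y(0)\upsilon\big),$$
which does not depend on $(x,\vartheta)$.

To absorb this term, add to the trajectory an offset that is constant over $(x,\vartheta)$ in each layer. Such offsets do not change the greedy action. Define them as the solution from zero of the linear system in which layer $l$ receives $\gamma$ times the output offset of layer $l-1\pmod k$, and layer $0$ also receives $\beta_\sigma(t)$. The sum is an exact solution with a reachable initial state. Its input $u$ is unbounded, because the offsets cancel in differences within a layer.

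Finally, map every state-indexed vector $\xi$ in this solution to $(\gamma P_a\xi)_a$. This map commutes with the linear part of (2) and turns the feedback relation into $u_i=T_i(y_i)$. Maximizing the new $y$ over actions returns the old $u$, so the new $y$ is unbounded. This is a contradiction. ∎

Take $z=\varepsilon/w$ in Lemma 3 and let $\varepsilon\downarrow0$, using Lemma 2. Then let $w$ approach the imaginary axis. For all $a>0$, we obtain
$$
\text{(a)}\quad\sup_{k\ge1}\big\|\big(R(\pm\mathrm ia\Lambda)/M\big)^k\big\|\le14D^2,\qquad\text{(b)}\quad\|R(\pm\mathrm ia\Lambda)\|\le M. \tag{12}
$$

#### 3) A trace inequality

A linear functional $\nu$ on $\mathfrak A$ has the form $\nu(F(\Lambda))=\sum_\mu\nu_\mu F(\mu)$, where $\mu\ge1$ runs over the eigenvalues of $\Lambda$. Let $\bar\nu$ have the conjugate weights, and let $\nu_2=\nu\otimes\bar\nu$. For $a,b>0$, put
$$
X_{ab}=a\Lambda\otimes I+bI\otimes\Lambda,\qquad K^\pm(a,b)=\nu_2\big((R(\pm\mathrm ia\Lambda)\otimes I)X_{ab}^{-1}\big).
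$$
Since $X_{ab}-(a+b)I$ is a Laplacian, $\|X_{ab}^{-1}\|\le1/(a+b)$.

We write $\|\cdot\|_{\rm op}$ for the norm of an integral operator on $L^2(0,\infty)$. By [20, Theorem 319], a nonnegative symmetric kernel $\kappa$ that is homogeneous of degree $-1$ satisfies
$$
\|\kappa\|_{\rm op}\le\int_0^\infty\kappa(1,b)\,b^{-1/2}\,db. \tag{13}
$$
In particular, $1/(a+b)$ has norm at most $\pi$, and $K^\pm$ is bounded.

**Lemma 4.** *For every $\nu$,*
$$\pi\,|\nu_2(X_{11}^{-1})|\le n\,\big(\|K^+\|_{\rm op}+\|K^-\|_{\rm op}\big).$$

*Proof.* The Loewner kernel $(R(w)-R(w'))/(w-w')$ is a sum of $d$ products $f_l(w)g_l(w')$. Each factor is strictly proper and has its poles among those of $R$. Hence
$$
\mathcal L^\pm(a,b)=\sum_{\mu,\mu'}\nu_\mu\bar\nu_{\mu'}\frac{R(\pm\mathrm ia\mu)-R(\mp\mathrm ib\mu')}{\pm\mathrm i(a\mu+b\mu')}
$$
is the kernel of an operator of rank at most $d$ on $L^2(0,\infty)$. Since $R$ is real, $\mathcal L^\pm=(K^\pm-(K^\pm)^*)/(\pm\mathrm i)$. Thus $|\operatorname{tr}\mathcal L^\pm|\le2d\|K^\pm\|_{\rm op}$.

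For nonzero $w,w'$ in the closed right half-plane, differentiation in $w$ verifies that
$$
\int_0^\infty\big(R(aw)-R(aw')\big)\frac{da}a=\big(R(\infty)-R(0)\big)(\log w-\log w').
$$
Integrating $\mathcal L^\pm(a,a)$ therefore gives
$$
\operatorname{tr}\mathcal L^\pm=\big(R(\infty)-R(0)\big)\sum_{\mu,\mu'}\nu_\mu\bar\nu_{\mu'}\frac{\pi\mp\mathrm i\log(\mu/\mu')}{\mu+\mu'} .
$$
The two traces add up to $2\pi(R(\infty)-R(0))\,\nu_2(X_{11}^{-1})$. The claim follows from (9). ∎

It remains to choose $\nu$. In both cases, we build it from an approximate eigenfunction of $\Delta$ whose eigenvalue is nearly imaginary. Let $\rho=\lfloor D/3\rfloor$.

**Lemma 5.** *Let $\operatorname{Re}\zeta\ge0$ and $1\le|\zeta|\le D/10$, and put $\varphi(r)=p_r(\zeta)$. For $0\le r\le\rho$, we have $\varphi(r+1)=(1-\psi_r)\varphi(r)$, where*
$$
\Big|\psi_r-\frac{\zeta}{D-3r/2}\Big|\le\frac{7|\zeta|^2}{D^2}.
$$
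*Consequently, for $r\le\rho+1$,*
$$|\varphi(r)|\le\exp\Big(-\frac rD\Big(\operatorname{Re}\zeta-\frac{11|\zeta|^2}{D}\Big)\Big).$$

*Proof.* Put $t=|\zeta|/D$, $d_r=D-3r/2\ge D/2$, and $e_r=\psi_r-\zeta/d_r$. Recursion (10) gives $e_0=0$ and
$$
e_r=\frac r{2(D-r)}\Big(e_{r-1}-\frac{3\zeta}{2d_rd_{r-1}}+\frac{\psi_{r-1}^2}{1-\psi_{r-1}}\Big).
$$
If $|e_{r-1}|\le7t^2$, then $|\psi_{r-1}|\le2.7t$, and so $|e_r|\le(7+6+10)t^2/4\le7t^2$. The last claim follows from $|1-\psi|\le\exp(-\operatorname{Re}\psi+|\psi|^2/2)$. ∎

#### 4) Completion of case (a)

Take $\zeta=300\log D+3\mathrm i\sqrt{D\log D}$. Define $\nu(S_r)=\varphi(r)$ for $r\le\rho$, and $\nu(S_r)=0$ otherwise. For large $D$, Lemma 5 gives $|\nu(S_r)|\le D^{-200r/D}$. Thus $\nu$ has norm at most $1$, and $|\nu(S_r)|\le D^{-8}$ for $r\ge\rho/8$.

We claim that
$$
|\nu(FF')-\nu(F)\nu(F')|\le D^{-7}\|F\|\,\|F'\|,\qquad F,F'\in\mathfrak A. \tag{14}
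$$
It suffices to take $F=S_r$ and $F'=S_{r'}$ with $r\ge r'$. On polynomials in $\Delta$ of degree at most $\rho$, the functional $\nu$ is evaluation at $\zeta$. So the left side vanishes if $r+r'\le\rho$.

Otherwise $r>\rho/2$, and $|\nu(S_r)\nu(S_{r'})|\le D^{-8}$. Moreover, $S_rS_{r'}=\mathbb E\,S_{|x+x'|}$, where $|x|=r$ and $x'$ is uniform on the sphere of radius $r'$. Given the support of $x'$, the nonzero coordinates of $x$ stay nonzero in $x+x'$ independently, each with probability at least $1/2$. Hoeffding's inequality gives $\mathbb P(|x+x'|\le r/4)\le e^{-r/8}$. Hence $|\nu(S_rS_{r'})|\le D^{-8}+e^{-\rho/16}$, which proves (14).

Let $F=R(\pm\mathrm ia\Lambda)/M$. By (12) and (14),
$$|\nu(F^{k+1})|\ge|\nu(F)|\,|\nu(F^k)|-1.$$
If $|\nu(F)|>2$, this sequence is unbounded, contrary to (12). So $|\nu(R(\pm\mathrm ia\Lambda))|\le2M$.

Checking on the basis $S_r\otimes S_{r'}$ shows that $\nu_2$ satisfies (14) with constant $2D^{-7}$. Put $\lambda=\nu(\Lambda)=1+\zeta$. Since $\|X_{ab}\|\,\|X_{ab}^{-1}\|\le3D$, applying this to the product $X_{ab}X_{ab}^{-1}$ gives
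$$
\nu_2(X_{ab}^{-1})=\frac{1+O(D^{-6})}{a\lambda+b\bar\lambda}.
$$
Applying it to the product that defines $K^\pm$, and using $|a\lambda+b\bar\lambda|\ge a+b$, gives
$$
K^\pm(a,b)=\frac{\nu(R(\pm\mathrm ia\Lambda))}{a\lambda+b\bar\lambda}+O\Big(\frac{MD^{-5}}{a+b}\Big).
$$

The Mellin transform diagonalizes the kernel $1/(a\lambda+b\bar\lambda)$. For real $t$, its multiplier has modulus
$$
\Big|\int_0^\infty\frac{b^{-1/2+\mathrm it}}{\lambda+b\bar\lambda}\,db\Big|=\frac{\pi e^{-2t\arg\lambda}}{|\lambda|\cosh\pi t}\le\frac{2\pi}{|\lambda|}.
$$
Together with (13), this gives $\|K^\pm\|_{\rm op}\le CM/|\lambda|$. Also, $|\nu_2(X_{11}^{-1})|\ge1/(4\operatorname{Re}\lambda)$. Lemma 4 now yields
$$
n\ge\frac{|\lambda|}{CM\operatorname{Re}\lambda}\ge c\gamma\sqrt{\frac D{\log D}} .
$$
Since $D\asymp\log N$, this proves (a).

#### 5) Completion of case (b)

Take $\zeta=\mathrm i\sqrt D$ and $Z=\Lambda-\zeta I$. Define the radial function $f=\varphi h$, where $h(r)=(r/\rho)(1-r/\rho)_+^2$. We claim that, for an absolute constant $C_1$,
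$$
f(0)=0,\qquad|(Zf)(0)|\ge1,\qquad\|f\|,\ \|Zf\|,\ \|Z^2f\|\le C_1. \tag{15}
$$
For any radial $h$, recursion (10) gives
$$
\begin{aligned}
\big((\Delta-\zeta)(\varphi h)\big)(r)={}&(D-r)\varphi(r+1)\big(h(r)-h(r+1)\big)\\
&+\tfrac r2\varphi(r-1)\big(h(r)-h(r-1)\big).
\end{aligned}\tag{16}
$$
By Lemma 5, $\varphi$ is bounded up to $r=\rho+1$, and $\psi_r-\psi_{r-1}=O(1/D)$. The first and second differences of our $h$ are $O(1/D)$ and $O(1/D^2)$.

So (16) equals $\varphi\tilde h$, where $\tilde h$ is bounded, vanishes for $r>\rho$, and has first differences $O(1/D)$. Applying (16) to $\tilde h$ bounds $(\Delta-\zeta)^2f$. Since $Z=I+(\Delta-\zeta)$, the norm bounds in (15) follow. Finally, $|(Zf)(0)|=D\,|1-\zeta/D|\,h(1)\ge1$.

Let $\nu(F)=(Ff)(0)$. Then $\nu_2$ applies an operator to $f\otimes\bar f$ and evaluates the result at $(0,0)$. By (15), Taylor's theorem, and $\|e^{-tZ}\|\le1$, we have $|(e^{-tZ}f)(0)|\ge t/2$ for $0\le t\le1/C_1$. Hence
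$$
\nu_2(X_{11}^{-1})=\int_0^\infty|(e^{-t\Lambda}f)(0)|^2\,dt\ge\frac1{12C_1^3}.
$$

For $a\ne b$, write $X_{ab}=\delta I+V$, where $\delta=\zeta(a-b)$ and $V=aZ\otimes I+bI\otimes\bar Z$. Then
$$
X_{ab}^{-1}=\delta^{-1}I-\delta^{-2}V+\delta^{-2}X_{ab}^{-1}V^2 .
$$
The first term contributes nothing to $K^\pm$, because $\bar f(0)=0$. By (15), $\|V^j(f\otimes\bar f)\|\le C_1^2(a+b)^j$ for $j=0,1,2$. Using (12), once directly and once with this expansion, gives
$$
|K^\pm(a,b)|\le\frac{MC_1^2}{a+b}\min\Big\{1,\frac{2(a+b)^2}{D(a-b)^2}\Big\}.
$$
Apply (13), substitute $b=e^{2t}$, and split the integral at $|t|=D^{-1/2}$. This gives
$$
\|K^\pm\|_{\rm op}\le MC_1^2\int_{\mathbb R}\min\Big\{1,\frac{2\coth^2t}{D}\Big\}\frac{dt}{\cosh t}\le\frac{6MC_1^2}{\sqrt D}.
$$
Lemma 4 yields $n\ge c\gamma\sqrt D$, which proves (b). ∎
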